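# On exact simulation of the maximum and its location for Brownian bridges with concave drift and for Bessel bridges

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We generate exactly the location and value of the maximum of a Brownian bridge plus an arbitrary continuous concave function $f$, accessed through its values and one-sided derivatives. A deterministic set-up takes $O(\log(2+\max f-\min f))$ steps, and this order cannot be improved. After the set-up, the expected time per pair is bounded by an absolute constant. The same algorithm treats Bessel bridges without set-up. Its expected time is bounded uniformly over all endpoints and all real dimensions $\delta\ge\delta_0$, for any fixed $\delta_0>0$. Time is measured in the real RAM model, with a unit-cost gamma function in the Bessel case.

KEYWORDS AND PHRASES. Random variate generation. Brownian bridge. Bessel bridge. Concave drift. Location of the maximum. Expected time analysis.

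MATHEMATICS SUBJECT CLASSIFICATION: Primary 65C10. Secondary 60J65, 65C05.

## Introduction

Let $W$ be a standard Brownian bridge on $[0,1]$. Theorem 1 of Devroye (2010) concerns the exact generation of the location and value of the maximum of $W(t)+rt$, in expected time bounded uniformly over $r$. That paper lists the maxima of Bessel bridges and Bessel processes of all dimensions among the problems left open. We extend its theorem in two directions.

(i) *Concave drift.* The line $rt$ can be replaced by any continuous concave function $f$, with no smoothness assumption and no bound on slope or curvature. Given two numbers that describe the position and width of the peak of $f$, the expected time is bounded by an absolute constant. These numbers are explicit for linear and power drifts. In general they can be found in time logarithmic in the oscillation of $f$, which is optimal.

(ii) *Bessel bridges.* The location and value of the maximum of a Bessel bridge of any dimension $\delta>0$, from any $a\ge0$ to any $b\ge0$, can be generated exactly. For each $\delta_0>0$, the expected time is bounded uniformly over $a$, $b$ and $\delta\ge\delta_0$. In particular, one constant serves all integer dimensions.

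For a linear drift there is a generator without loops, based on the inverse Gaussian law (see Beskos, Papaspiliopoulos and Roberts, 2006). For curved drifts, the closest work is that of Mousavi and Glynn (2013). They generate the maximum and its location exactly when $f$ is twice continuously differentiable, with a cost bound that depends on bounds for $f'$ and $f''$. The rejection methods for diffusions that began with Beskos and Roberts (2005) also give exact extremes, at a cost depending on the coefficients.

Bessel bridges can be sampled exactly at finitely many times (Makarov and Glew, 2010; Jenkins, 2013), and Bessel paths can be approximated with guaranteed error (Deaconu and Herrmann, 2021). Series for the maximum and its location appear in Pitman and Yor (1999) and Khanfir (2018). We know of no earlier uniformly fast exact generator for (i) or (ii).

Our algorithm first encloses the top of one sample path in small boxes. It then forgets the path inside the boxes and draws the maximum anew from its conditional law. Several ingredients are borrowed:

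- Generating the unusually large innovations first, to obtain sure bounds on a path, is due to Blanchet and Chen (2015); see also Blanchet, Chen and Dong (2017).
- The Poisson treatment of a Girsanov weight, and conditioning on layers, come from Beskos, Papaspiliopoulos and Roberts (2006, 2008).
- Deciding an event by refining path bounds is the $\epsilon$-strong method of Beskos, Peluchetti and Roberts (2012).
- Calvin, Hefter and Herzwurm (2017) and Grill, Valko and Munos (2018) exploit the scarcity of nearly maximal points of a Brownian path in approximation algorithms.

We add path bounds for Bessel bridges that are uniform in the dimension, a count of nearly maximal points that is uniform in the drift, and a stopping rule that permits exact resampling at bounded expected cost. Our constants are very large, and we make no claim of practical speed. Uniformity as $\delta\downarrow0$ is not proved.

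## Notation

In the *drift case*, $X=W+f$ with $f$ continuous and concave on $[0,1]$. In the *Bessel case*, $X$ is the Bessel bridge of dimension $\delta\ge\delta_0$ from $a$ to $b$ on $[0,1]$, instantaneously reflected at zero if $\delta<2$. We put $\kappa=\delta/2$. The maximum of $X$ is $M$, and its location is $\tau$.

Real numbers are stored exactly. Arithmetic, comparisons, truncation, elementary functions and uniform random variates cost one unit of time. So do $f$ and its one-sided derivatives in the drift case, and the gamma function in the Bessel case. A bound on $f'$ over an interval refers to both one-sided derivatives at interior points.

The letters $U$, $E$ and $G_\alpha$ denote uniform, standard exponential and gamma$(\alpha)$ random variables. Positive constants $C,c$ may change from line to line. They are absolute in the drift case and depend only on $\delta_0$ in the Bessel case. Further dependence is shown by subscripts.

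## Concave drift: The scale of the peak

Call $(t^*,s)\in[0,1]\times(0,1]$ an *anchor* of $f$ if

$$f(t^*)-f(t)\ge \frac{|t-t^*|}{2\sqrt s}-2\sqrt s\qquad(0\le t\le1),\tag{1}$$

$$|f'|\le 1/\sqrt s\ \text{ on some interval } F\subseteq[0,1]\text{ of length } s/4.\tag{2}$$

For example, $-r|t-t_0|^p$, with $r>0$, $p\ge1$ and $t_0\in[0,1]$, has the anchor $t^*=t_0$, $s=\min(1,(rp)^{-2/(2p-1)})$. This follows from $x^p/p\ge x-1$. The line $rt$ has an anchor at its higher end, with $s=\min(1,r^{-2})$.

For $\lambda>0$, let $S_\lambda=[t_-,t_+]$, where $t_-$ is the smallest maximizer of $f(t)-\lambda t$ and $t_+$ is the largest maximizer of $f(t)+\lambda t$. This interval contains all maximizers of $f$. We have $|f'|\le\lambda$ inside it and $|f'|>\lambda$ outside it.

**PROPOSITION 1.** *If $\max f-\min f\le D$, an anchor can be computed deterministically in $O(\log(2+D))$ steps. Conversely, consider an exact generator of $\tau$ that learns about $f$ only by evaluating $f$ and its one-sided derivatives. For every large $D$, it needs at least $c\log D$ expected evaluations on some concave $f$ with $\max f-\min f\le D$.*

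PROOF. For $s=1,1/2,1/4,\ldots$, use bisection on the sign of $f'$ to maintain a dyadic interval of length $s/4$ containing a maximizer $t^\circ$. Test this interval and its two neighbors for (2). At the first success, let $t^*$ be the midpoint of the successful interval.

The test succeeds whenever $S_{1/\sqrt s}$ has length at least $s/2$. By concavity, $S_{4D}$ has length at least $1/4$, so the search takes $O(\log(2+D))$ steps. At success, $|t^*-t^\circ|\le s/2$ and $f(t^\circ)-f(t^*)\le\sqrt s/2$. This gives (1) if $s=1$. Otherwise the test failed at $2s$, so $S_{1/\sqrt{2s}}$ is shorter than $s$. Hence $f(t)\le f(t^\circ)-(|t-t^\circ|-s)/\sqrt{2s}$, and (1) follows again.

For the converse we adapt the nested convex functions of Nemirovsky and Yudin (1983). Put $r_k=4^{-k}/2$, $c_0=1/2$, $d_0=0$, and

$$c_{k+1}=c_k\pm r_k/4,\qquad d_{k+1}=d_k+4^{-k}r_k/2,\qquad v_k(t)=d_k+4^{-k}|t-c_k|,$$

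with independent fair signs. The intervals $J_k=(c_k-r_k,c_k+r_k)$ are nested, and the two choices for $J_{k+1}$ are disjoint. Also, $v_{k+1}\ge v_k$ on $J_{k+1}$, and $v_{k+1}<v_k$ off $J_k$.

Take $f=-8\cdot16^n\max_{k\le n}v_k$, whose oscillation is at most $8\cdot16^n$. Off $J_n$ we have $f\le f(c_n)-4$, so $\mathbb P\{\tau\notin J_n\}\le\mathbb P\{\max|W|\ge2\}<1/4$.

Near a point outside $J_k$, $f$ depends only on the first $k$ signs. To answer a query at $t$, reveal new signs only while $t$ lies in the last known interval. A query then reveals at most two signs on average. If a sign is still hidden at the end, the output lies in $J_n$ with conditional probability at most $1/2$. So all $n$ signs are revealed with probability at least $1/2$, and the expected number of queries is at least $n/4$. □

## Bessel bridge: Interpolation and the scale of the peak

Let $u<t<v$, $h=v-u$ and $\theta=(t-u)/h$. Given $X(u)=x$ and $X(v)=y$,

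$$X(t)^2\stackrel{\mathcal L}{=}2h\theta(1-\theta)\,G_{\kappa+P+2Q}\tag{3}$$

(Yuan and Kalbfleisch, 2000; Makarov and Glew, 2010, section 3.2). Here $P$ and $Q$ are independent, $P$ is Poisson with mean $\zeta$, and

$$\zeta=\frac1{2h}\left(\frac{1-\theta}{\theta}x^2+\frac{\theta}{1-\theta}y^2\right),\qquad \mathbb P\{Q=k\}\propto\frac{(z/2)^{2k}}{k!\,\Gamma(k+\kappa)},\qquad z=\frac{xy}h .$$

The role of linear interpolation is played by the *interpolant* $\psi\ge0$ defined by

$$\psi(t)^2=(1-\theta)^2x^2+\theta^2y^2+2\theta(1-\theta)\sqrt{x^2y^2+\kappa^2h^2}.\tag{4}$$

This quadratic in $t$ has discriminant $4\kappa^2$, which gives $\psi''=-\kappa^2/\psi^3$. The difference of two positive solutions of this equation cannot have a positive interior maximum. Consequently:

- the restriction of an interpolant to a subinterval is an interpolant;
- $\psi$ increases with $x$ and $y$;
- moving $x$ and $y$ by at most $\epsilon$ moves $\psi$ by at most $\epsilon$.

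The excess of $\psi$ over its chord is nonnegative. By (4) and the differential equation, it is at most

$$\min\left(\sqrt{\kappa h/2},\ \frac{\kappa^2h^2}{8\min(x,y)^3}\right).\tag{5}$$

Let $\varphi$ be the interpolant from $a$ to $b$ on $[0,1]$, and let $t^*$ be its maximizer. Put

$$\varphi_*=\varphi(t^*),\qquad\lambda=|\varphi'(t^*)|,\qquad\gamma=\kappa^2/\varphi_*^3,\qquad s=\min(1,\lambda^{-2},\gamma^{-2/3}).$$

All of these are explicit, and $\varphi_*^2\ge\varphi(1/2)^2\ge\kappa/2$. With $r=|t-t^*|$, the value of the discriminant gives $\varphi(t)^2=(\varphi_*-\lambda r)^2-\kappa^2r^2/\varphi_*^2$. Together with $\varphi''\le-\gamma$, this yields

$$\lambda r+\gamma r^2/2\le\varphi_*-\varphi(t)\le2\lambda r+\gamma r^2.$$

**Rescaling.** From now on, in both cases, we replace $X$ by $X(t^*+st)/\sqrt s$, and do the same with $f$, $W$ and $\varphi$. The time interval becomes $[-A,B]$, with $A,B\ge0$ and $A+B=1/s\ge1$.

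In the drift case, $f(0)-f(t)\ge|t|/2-2$, and $|f'|\le1$ on an interval $F$ of length $1/4$. In the Bessel case, the rescaled $\lambda$ and $\gamma$ are at most one, and one of them equals one unless $A+B=1$. Hence

$$\max\left(0,\tfrac{|t|}2-2\right)\le\varphi(0)-\varphi(t)\le2|t|+t^2,\qquad\varphi(0)^3\ge\kappa^2,\qquad\varphi(0)^2\ge\frac{\kappa(A+B)}2.\tag{6}$$

## Local methods: A skeleton with guaranteed bounds

Put $Z=X$ in the Bessel case. In the drift case put $Z=W$, use linear interpolants, and set $\varphi=0$. The first lemma generates one value of $Z$ with an error bound that is known in advance.

**LEMMA 1.** *There is a procedure that takes $u<t<v$, values of $Z(u)$ and $Z(v)$, and three "seeds" in $[0,R]$. It runs in expected time at most $C(1+R)$, and always returns a number within*

$$C(1+R)\sqrt{\min(t-u,v-t)}$$

*of the interpolant at $t$. If the seeds are independent standard exponentials, the output has the conditional law of $Z(t)$.* [Proved in the Appendix.]

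Halve each of the *sides* $[-A,0]$ and $[0,B]$ repeatedly, until its pieces have length at most $2^{-j}$. The pieces are the *$j$-cells*, and their endpoints are the *$j$-points*. A side of length zero is ignored.

**LEMMA 2.** *The process $X$ can be constructed together with a number $K\ge1$ and an interval $\mathcal W$, which is a union of $0$-cells. Both are generated first, in expected time at most $C$, and $\mathbb EK^p\le C_p$ for all $p$. With $\eta_j=Kj2^{-j/2}$, the following hold.*

*(a) $[-4,4]\cap[-A,B]\subseteq\mathcal W\subseteq[-K,K]$, and $X\le X(0)-4$ off $\mathcal W$.*

*(b) If $j\ge3$, $u,t\in\mathcal W$ and $|t-u|\le2^{-j}$, then $|Z(t)-Z(u)|\le\eta_j/2$.*

*(c) In the Bessel case, $\kappa\le K$ or $X(0)\ge\kappa^{2/3}/2$.*

*(d) For $j\ge3$, the value of $X$ at any $j$-point of $\mathcal W$ is available on request. Its expected cost, given all that has been revealed, is at most $Kj^2$.* [Proved in the Appendix.]

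It follows that on every $j$-cell $[u,v]\subseteq\mathcal W$ with $j\ge3$,

$$\min(X(u),X(v))-\eta_j\le X\le\max(X(u),X(v))+\eta_j.\tag{7}$$

In the Bessel case this is immediate from (b). In the drift case the cell is shorter than $F$, so either $f'\le1$ throughout it or $f'\ge-1$ throughout it. Thus $\min(f(u),f(v))\le f\le\max(f(u),f(v))+2^{-j}$, and (b) gives (7).

Next, few points are nearly extreme. Let $I$ be an interval formed by $j$-cells of one side. Let $N^+(I,j,w)$ count the $j$-points of $I$ at which $X$ is within $w2^{-j/2}$ of its largest value over those points. Define $N^-(I,j,w)$ in the same way with the smallest value. In the Bessel case, set $N^-=0$ if that smallest value is below $wj2^{-j/2}$.

**LEMMA 3.** *If $I$ is deterministic and has at most $2^{3j}$ $j$-points, then for $j\ge3$, $w\ge1$ and $p\ge1$,*

$$\|N^\pm(I,j,w)\|_p\le C_p\,w^2e^{C_p\sqrt j}.$$

[Proved in the Appendix.]

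The last ingredient concerns an ordinary Brownian bridge.

**LEMMA 4.** *Take a Brownian bridge of duration $h\le\Delta^2/4$ with both end values in $[y-\Delta,y+\Delta)$. Condition it to have its maximum in $(y,y+\Delta]$ and its minimum above $y-2\Delta$. The location and value of its maximum can be generated in expected time at most $C$.* [Proved in the Appendix.]

## Extremes and locations of extremes

**Cancelling the Girsanov weight.** Fix the values of $X$ at $u$ and $v$, and compare $X$ on $[u,v]$ with the Brownian bridge $\omega$ having the same end values.

In the drift case, suppose $f'$ is bounded on $(u,v)$. The Cameron–Martin formula and integration by parts give a density proportional to $\exp(\int_{(u,v)}\omega\,d\mu)$, where $\mu=-df'\ge0$. In the Bessel case, Girsanov's formula gives, on strictly positive paths, a density proportional to $\exp(-\int_u^vV(\omega(t))\,dt)$, where $V(x)=(\delta-1)(\delta-3)/(8x^2)$. Define, respectively,

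$$\Lambda(dt,dx)=\mu(dt)\,dx,\qquad\qquad\Lambda(dt,dx)=-V'(x)\,dt\,dx\quad(x>0).$$

Consider paths confined to a box over $(u,v)$, with positive floor in the Bessel case. In both cases the density is proportional to $\exp(\Lambda(\text{part of the box below }\omega))$.

The measure $\Lambda$ has constant sign. Let $\Pi$ be an independent Poisson process of intensity $|\Lambda|$. Call a point *active* if it lies below the path when $\Lambda\ge0$, or above the path when $\Lambda\le0$. Then, for paths in the box,

$$\text{density}(\omega)\times\mathbb P\{\text{no active point in the box}\mid\omega\}\quad\text{does not depend on }\omega.\tag{8}$$

**Stages.** Let $U$ be an independent uniform random variable. For $n\ge1$, put

$$\Delta_n=2^{-100n},\qquad j_n=202n,\qquad\text{so that}\quad2^{-j_n/2}=2^{-n}\Delta_n.$$

Let $y_n$ be the point of the grid $U+\Delta_n\mathbb Z$ with $y_n<M\le y_n+\Delta_n$, and put $\ell_n=y_n-2\Delta_n$. A $j_n$-cell $[u,v]$ is *live* if $X$ exceeds $y_n$ somewhere on it. Its *box* is $(u,v)\times(\ell_n,y_n+\Delta_n]$. Live cells lie in $\mathcal W$, and each box of stage $n+1$ lies in a box of stage $n$.

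In the drift case, a live cell is *gentle* if $|f'|\le\Delta_n^{-1/2}$ on it. In the Bessel case, it is gentle if $\ell_n\ge\kappa^{2/3}\Delta_n^{1/6}$. Stage $n$ *succeeds* if every live cell satisfies three conditions:

(S1) it is gentle, and $X\ge y_n-\Delta_n$ at both its endpoints;

(S2) $X>\ell_n$ on it;

(S3) its box contains no active point.

Success is defined by $(X,U,\Pi)$ alone. The number $K$ serves only to decide whether it has occurred. This distinction is what makes the resampling exact.

```
Algorithm PEAK
Rescale about (t*, s). Generate K, the window of Lemma 2, and U
For n = 1, 2, ... do
    Find y_n and the live cells
    Check (S1), (S2), (S3) in this order, stopping at the first violation
    If the stage succeeds then
        For each live cell generate a location and a maximum by Lemma 4,
            using its end values, y = y_n, Δ = Δ_n and fresh randomness
        Return the pair with the largest maximum, in the original scale
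```

Three subroutines make the decisions. Ties have probability zero and are ignored.

*Search.* Start with all $3$-cells of $\mathcal W$. At level $j$, keep the cells whose larger end value is within $\Delta_n+\eta_j$ of the best current end value, and pass to their children. Let $\mathcal C_n$ be the set of cells kept at level $j_n$. By (7), every cell on which $X$ reaches $M-\Delta_n$ is kept. Every kept $j$-cell has an end value of at least $M-\Delta_n-2\eta_j$. The search does not use $U$.

*Comparison.* To decide whether $\max_IX>y$ for $I\in\mathcal C_n$, refine $I$ level by level. Answer yes if an end value exceeds $y$. Otherwise discard the cells whose end values are both at most $y-\eta_j$, and answer no if none remain. Apply this to each grid level in the interval of length $\eta_{j_n}$ above the larger end value of $I$. This determines $y_n$ and the live cells. The mirror image of the procedure, with $y=\ell_n$, checks (S2).

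*Poisson points.* Generate $\Pi$ in the boxes of the first stage that reaches (S3). Later stages only discard the points outside their own boxes. In the drift case, generate a point as a uniform pair $(\lambda,x)$ with $f'(v-)<\lambda<f'(u+)$. Its time is the maximizer of $f(t)-\lambda t$, which can be followed from a cell to a child by evaluating $f'$.

On a $j$-cell inside a gentle live cell of stage $n$, Lemma 2(b) gives

$$\max X-\min X\le\eta_j/2+\Delta_n^{-1/2}2^{-j}\le\eta_j.\tag{9}$$

To decide whether $(t,x)$ is active, follow the $j$-cell containing $t$ until an end value differs from $x$ by more than $\eta_j$.

**THEOREM 1.** *Algorithm* PEAK *halts almost surely and returns a pair distributed exactly as $(\tau,M)$.*

*(i) In the drift case, its expected time is bounded by an absolute constant, over all continuous concave $f$ and all anchors of $f$.*

*(ii) In the Bessel case, its expected time is bounded by a constant depending only on $\delta_0$, over all $\delta\ge\delta_0$ and $a,b\ge0$.*

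PROOF. **Step 1: a stage rarely fails.** We show that

$$\mathbb P\{\text{stage }n\text{ fails}\}\le C\Delta_n^{1/8}.\tag{10}$$

Write $\Delta=\Delta_n$. By Markov's inequality, the event $Kj_n\le2^{n-1}$ has probability at least $1-C\Delta$, and we work on it. There $\eta_{j_n}\le\Delta/2$ and $K^3\le\Delta^{-1/8}$. By (9), every gentle live cell satisfies (S1) and (S2).

Suppose that all live cells are gentle. In the drift case their interiors have total $\mu$-measure at most $2\Delta^{-1/2}$. In the Bessel case their total length is at most $2K$, and $|V'(x)|\le C\kappa^2/x^3\le C\Delta^{-1/2}$ in the boxes. In either case, for every set $R$ contained in the boxes whose vertical sections have length at most $\epsilon$,

$$|\Lambda|(R)\le CK\Delta^{-1/2}\epsilon.\tag{11}$$

Taking $\epsilon=3\Delta$, we see that (S3) contributes at most $C\Delta^{1/2}$ to (10). It remains to bound the probability that some live cell is not gentle.

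In the Bessel case, this forces $M<\kappa^{2/3}\Delta^{1/6}+3\Delta$. By Lemma 2(c), that is impossible if $\kappa>K$. If $\kappa\le K$, it gives $M\le\epsilon$ with $\epsilon=4\Delta^{1/12}$. The time interval contains $\lfloor1/(2\epsilon^2)\rfloor$ nonoverlapping intervals of length $2\epsilon^2$. Given their end values, the values at their midpoints are independent. By (3), each exceeds $\epsilon$ with probability at least $\mathbb P\{G_{\delta_0/2}>1\}$. Hence $\mathbb P\{M\le\epsilon\}\le C\Delta$.

In the drift case, put $\lambda=\Delta^{-1/2}$. A live cell that is not gentle extends beyond $S_\lambda$, say to the right of $t_+$. The deterministic point $t_+$ lies between a maximizer of $f$, which is in $[-4,4]$, and a point of this cell. So $t_+\in\mathcal W$.

The cell contains a point $t\ge t_+-2^{-j_n}$ with $X(t)\ge M-\Delta$. The definition of $t_+$ gives $f(t)\le f(t_+)-\lambda(t-t_+)$, and Lemma 2(a,b) gives $|W(t)-W(t_+)|\le CK^2|t-t_+|^{1/3}$. Therefore

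$$M-X(t_+)\le\Delta+\sup_{r\ge-2^{-j_n}}\left(CK^2|r|^{1/3}-\lambda r\right)\le CK^3\Delta^{1/4}\le C\Delta^{1/8}.$$

On the other hand, $\mathbb P\{M-X(t_0)\le\epsilon\}\le C\epsilon$ for every fixed $t_0$. To see this, move from $t_0$ in the direction of the midpoint of $F$ for time $1/8$. Along the way, $f$ decreases at rate at most one. Since $A+B\ge1$, the increments of $W$ there have density at most $\sqrt{8/7}$ with respect to Brownian motion. Finally, the maximum over $[0,1/8]$ of Brownian motion with drift $-1$ has a bounded density.

This proves (10). In particular, the first successful stage $n^*$ is almost surely finite.

**Step 2: exactness.** Fix $n$, a nonempty set $\mathcal L$ of $j_n$-cells, and an integer $i$. Put $y=U+i\Delta_n$, and give the cells of $\mathcal L$ the boxes corresponding to $y$. Let $\mathcal F$ be generated by $U$, the values of $X$ at all $j_n$-points, the path outside $\mathcal L$, and $\Pi$ outside these boxes. For $I\in\mathcal L$, let

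$$H_I=\left\{y<\max_IX\le y+\Delta_n,\ \ \min_IX>y-2\Delta_n,\ \ \text{no active point in the box of }I\right\}.$$

We claim that, for some $H\in\mathcal F$,

$$\{n^*=n,\ y_n=y,\ \text{the set of live cells is }\mathcal L\}=H\cap\bigcap_{I\in\mathcal L}H_I.\tag{12}$$

Assume that all the $H_I$ occur. Then $y_n=y$ with live set $\mathcal L$ if and only if $X\le y$ outside $\mathcal L$. Condition (S1) is determined by $\mathcal F$. The outcome of each earlier stage $k$ is also determined by $\mathcal F$:

- The grids are nested, so $y$ determines $y_k\le y$.
- A $j_k$-cell is live if it contains a member of $\mathcal L$. Otherwise its whole path is known. Its end values are known in either case.
- Since $y-2\Delta_n\ge\ell_k$, condition (S2) can fail only outside $\mathcal L$.
- A point of $\Pi$ in a box of $\mathcal L$ is inactive. The status of a point above or below such a box is known, because the path stays in the box. Every other point lies over a known part of the path.

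This proves (12).

Given $\mathcal F$, the paths on the cells of $\mathcal L$, with the Poisson points in their boxes, are independent from cell to cell. Condition further on the event (12). By (8), these paths become independent *Brownian* bridges, conditioned as in Lemma 4.

The largest of their maxima is $M$, and it is attained at a unique time. Thus the algorithm samples from the conditional law of $(\tau,M)$ given $n^*$, $y_{n^*}$, the live cells and their end values. Its output therefore has the law of $(\tau,M)$.

**Step 3: cost.** Charge $Kj^2$ for each operation on a $j$-cell. By Lemma 2(d), it suffices to bound the expected total charge.

We begin with the Poisson points. They are handled only at stages whose live cells are all gentle, since gentleness passes to later stages. A point $(t,x)$ is undecided after level $j$ only if $|x-X(t)|\le2\eta_j$. By (11), the expected cost of generating and testing the points in the boxes of stage $n$, and of sorting them at the next stage, is at most

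$$C\,\mathbb E\left\{K^2\Big(j_n^2\Delta_n^{1/2}+\Delta_n^{-1/2}\sum_{j\ge j_n}j^2\eta_j\Big)\right\}\le Cj_n^3\Delta_n^{1/2}.$$

This is summable in $n$.

Let $\Gamma_n$ be the remaining charge of stage $n$, defined as if that stage were always run. It includes a constant per live cell for Lemma 4. We show that

$$\|\Gamma_n\|_2\le C\,16^n.\tag{13}$$

Call variables $Y_j$ *mild* if $\|Y_j\|_p\le C_{p,\epsilon}2^{\epsilon j}$ for all $p$ and $\epsilon>0$, uniformly in $n$. Products of mild variables are mild, and so are $K$ and $j$. By taking $p$ large, the maximum of $2^{O(j)}$ uniformly mild variables is mild.

When counting $j$-cells of $\mathcal W$, we may assume $K\le2^{\epsilon j}$, with $\epsilon\le1/4$. Indeed, there are at most $CK2^j$ such cells, and $\mathbb P\{K>2^{\epsilon j}\}$ decays faster than any power of $2^{-j}$. In particular, we may assume $\mathcal W\subseteq[-2^j,2^j]$.

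A $j$-cell kept by the search has an end value within $(2^n+2Kj)2^{-j/2}$ of $M$. Apply Lemma 3 on each side with $w=3j2^{n+\epsilon j}$. The number of kept $j$-cells is then $4^n$ times a mild variable. Taking $\epsilon$ small, we find that $|\mathcal C_n|$ and the whole charge of the search have $L^p$ norm at most $C_p8^n$.

Each $I\in\mathcal C_n$ undergoes at most $2+Kj_n$ comparisons, so their first levels cost $|\mathcal C_n|$ times a mild variable. Suppose that a comparison of $\max_IX$ with $y$ is undecided after level $j$. Then $|\max_IX-y|\le\eta_j$, and $X\le y$ at all $j$-points of $I$. Hence at most $2N^+(I,j,j2^{\epsilon j})$ cells remain.

The same holds for minima, with $N^-$. In the Bessel case, (S1) has already been checked, so all values at $j$-points of $I$ are at least $\ell_n\ge c2^{-j/12}$. This exceeds the cutoff in the definition of $N^-$ for all but boundedly many $j$. By Lemma 3, the largest number of remaining cells, over all comparisons, is mild.

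Let $D_j$ be the event that $\max_IX$ or $\min_IX$ is within $\eta_j$ of the grid $U+\Delta_n\mathbb Z$ for some $I\in\mathcal C_n$. Since $U$ is independent of $(X,K,\mathcal C_n)$,

$$\mathbb P\{D_j\}\le\mathbb E\{4|\mathcal C_n|\eta_j/\Delta_n\}\le C4^nj\,2^{-(j-j_n)/2}.$$

The charge of all comparisons at level $j+1$ is at most $\mathbb 1_{D_j}|\mathcal C_n|$ times a mild variable. By Hölder's inequality, its $L^2$ norm is at most

$$C_\epsilon\,\mathbb P\{D_j\}^{1/4}\,8^n2^{\epsilon j}\le C_\epsilon\,2^{7n/2}\,2^{2\epsilon j}\,2^{-(j-j_n)/8}.$$

Summing over $j\ge j_n$ with $\epsilon=1/1000$ gives (13). Finally, by (10) and the Cauchy–Schwarz inequality,

$$\sum_{n\ge1}\mathbb E\{\Gamma_n\mathbb 1_{[n^*\ge n]}\}\le C\sum_{n\ge1}16^n\,2^{-100(n-1)/16}\le C.\qquad\square$$

**Bessel processes and meanders.** For the Bessel process started at $a$, $X(1)^2\stackrel{\mathcal L}{=}2G_{\kappa+P}$ with $P$ Poisson of mean $a^2/2$. This can be generated in bounded expected time, for example as in the proof of Lemma 1. Theorem 1 therefore gives $(\tau,M,X(1))$ in expected time bounded uniformly over $a\ge0$ and $\delta\ge\delta_0$. The bridges of dimension three cover the Brownian excursion and the Brownian meander with both end values prescribed.

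## Appendix

**PROOF OF LEMMA 1.** In the Brownian case, add $\sqrt{2h\theta(1-\theta)E}\cos(2\pi U)$ to the linear interpolant, where $E$ is a seed and $U$ is a fresh uniform. For the Bessel case we first describe a seeded form of rejection.

Suppose $g$ can be evaluated in constant time, $0\le g(\xi)\le C_1e^{-|\xi|/2}$, and $g\ge g_0=C_1^{-1}\mathbb 1_{[0,1/3]}$. Put $p=\int g_0/(\int g_0+4C_1)$. Repeating the following round until it returns gives a density proportional to $g$:

- Toss a coin of success probability $p$. On success, return a uniform point of $[0,1/3]$.
- Otherwise draw $\xi=\pm2\varepsilon$, with $\varepsilon$ exponential and a fair sign. Return it with probability $(g-g_0)(\xi)/(C_1e^{-|\xi|/2})$.

If the first toss fails, the exponentials preceding the first success are geometric in number. Jointly, they are distributed as the pieces into which a Poisson process of rate $1-p$ cuts $[0,E/p]$. Generate them in this way, with the seed as $E$. Then $|\xi|\le C(1+E)$ always, and the expected time given $E$ is at most $C(1+E)$.

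We apply this to $P$, $Q$ and the gamma variable in (3). Each has a center $m$ and a width $w=1+\sqrt m$.

For $P$ take $m=\zeta$. For $Q$ take $m=(\sqrt{z^2+\nu^2}-\nu)/2$, where $\nu=\kappa-1$. We may ignore the trivial cases $\zeta=0$ and $z=0$. The ratios $p_k/p_{k-1}$ of successive probabilities are $m/k$ and $m(m+\nu)/(k(k+\nu))$, respectively. Both are at most $m/k$ for $k\ge m$, and at least $m/k$ for $k\le m$. Thus

$$\frac{p_{\lfloor m\rfloor\pm k}}{p_{\lfloor m\rfloor}}\le\prod_{i=0}^{k-1}\frac1{1+i/m}\le4\cdot2^{-k/w},$$

because $1+i/m\ge1+1/w\ge2^{1/w}$ for $i\ge w$.

If $m\ge4$, each ratio with $m<k\le m+w$ is at least $e^{-2w/(m-1)}$, so a product of at most $w$ of them is at least $e^{-6}$. If $m<4$, then $w/3<1$. In both cases, $g(\xi)=p_{\lfloor m\rfloor+\lfloor w\xi\rfloor}/p_{\lfloor m\rfloor}$ meets our conditions with an absolute $C_1$.

For $G_\alpha$ with $\alpha\ge1$, take $m=\alpha-1$. The logarithmic derivative of the density is $(m-x)/x$. It has absolute value at least $1/w$ when $|x-m|\ge w$, and it is at least $-2/w$ on $[m,m+w]$. So the density at $m+w\xi$, divided by its value at $m$, meets the conditions. For $\alpha<1$, use $G_\alpha\stackrel{\mathcal L}{=}G_{\alpha+1}U^{1/\alpha}$.

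In each case, the square root of the output is within $C(1+R)$ of the square root of the center. Consequently $\sqrt{G_{\kappa+P+2Q}}$ is within $C(1+R)$ of $(\zeta+1+\sqrt{z^2+\nu^2})^{1/2}$, and hence of $(\zeta+\sqrt{z^2+\kappa^2})^{1/2}$. By (4), multiplying the last quantity by $\sqrt{2h\theta(1-\theta)}$ gives $\psi(t)$. Finally, $h\theta(1-\theta)\le\min(t-u,v-t)$. □

**PROOF OF LEMMA 2.** *Construction.* Generate $Z(0)$ first, unless it is an end value. We describe the right side; the left is symmetric. Let $\sigma$ be the length of its $0$-cells. Either $1/2<\sigma\le1$ or $\sigma=B\le1/2$.

The knots $\sigma,2\sigma,4\sigma,\ldots$ below $B$ are generated in order, each given the previous knot and the value at $B$. The blocks between them are filled by repeated bisection. Each node uses Lemma 1 with its own seeds. A node is generated only when it or a descendant is requested, and is then stored in a tree. The resulting values have the law of $Z$ on a dense set, and they determine the path.

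The *rank* of the node $\sigma q$ is the least $n\ge1$ such that $q\le2^n$ and $2^nq$ is an integer. The seeds of rank $n$, on both sides, fit in an array of size $9\cdot4^n$. Call an entry *exceptional* if it exceeds $4n$.

The exceptional entries can be generated as those hit by a Poisson process of intensity $-\log(1-e^{-4n})$ per entry. Obtain this process by thinning the intensity $2e^{-4n}$, whose total mass is a convergent geometric series. Give each exceptional entry the value $4n+E$. Every other entry, when needed, is an exponential truncated to $[0,4n]$.

Let $K_0$ be the maximum of $4$ and the ratios of the exceptional entries to their ranks. Every seed is at most $K_0$ times its rank. For $x\ge4$, $\mathbb P\{K_0>x\}\le9\sum_n4^ne^{-xn}$. So $K_0$ and the number $L$ of exceptional entries have bounded moments of all orders. We will take $K=C(K_0+L)^C$.

*A coarse bound.* Let $\psi_0$ be the interpolant on $[0,B]$ through $Z(0)$ and $Z(B)$. Inserting a node changes the piecewise interpolant only between its two neighbors, and by no more than the deviation at that node.

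Take $t$ in the block ending at $\sigma2^k$. For each integer $i\le k$, it is affected by at most two nodes of spacing of order $\sigma2^i$, and their ranks are at most $k+|i|+1$. By Lemma 1,

$$|Z(t)-\psi_0(t)|\le CK_0\sum_{i\le k}2^{i/2}(k+|i|+1)\le CK_0(1+t)^{3/4}.$$

Put $e_0=|Z(0)-\varphi(0)|$, so that $e_0\le CK_0\sqrt{\min(A,B)}$. With $\theta=t/B$, we claim that

$$\left|[\psi_0(t)-\psi_0(0)]-[\varphi(t)-\varphi(0)]\right|\le\sqrt{2\theta}\,e_0.\tag{14}$$

This is clear for linear interpolants. In the Bessel case, name the two interpolants $\varphi_1\ge\varphi_2$, with initial values $x_1\ge x_2$. Put $e_t=\varphi_1(t)-\varphi_2(t)\in[0,e_0]$. Since $\varphi\le\varphi(0)$, we have $\varphi_1\le x_1$, whichever of the two is $\varphi$. By (4),

$$e_t(2x_1-e_t)\ge\varphi_1(t)^2-\varphi_2(t)^2\ge(1-2\theta)\,e_0(2x_1-e_0).$$

With $d=e_0-e_t$, this reads $d(2x_2+d)\le2\theta e_0(2x_2+e_0)$. If $e_0>0$, then $(2x_2+d)/(2x_2+e_0)\ge d/e_0$, so $d^2\le2\theta e_0^2$. This proves (14). Hence, on both sides,

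$$\left|[Z(t)-Z(0)]-[\varphi(t)-\varphi(0)]\right|\le CK_0(1+|t|)^{3/4}.\tag{15}$$

By (1) or (6), $X(t)-X(0)\le2-|t|/2+CK_0(1+|t|)^{3/4}$. So (a) holds when $\mathcal W$ is the union of the $0$-cells meeting $[-CK_0^4,CK_0^4]$, with $C$ large. By (6) and (15), $|Z-Z(0)|\le CK_0^8$ on $\mathcal W$.

In the Bessel case, (6) also gives $e_0\le CK_0\varphi(0)/\sqrt\kappa$. For a large constant $C_2$, there are therefore two possibilities:

- $\kappa\le C_2K_0^{12}$;
- $X(0)\ge\kappa^{2/3}/2$ and $X\ge\kappa^{2/3}/4$ on $\mathcal W$.

This gives (c). In both situations, (5) shows that on every cell of $\mathcal W$, of length $h\le1$, the interpolant exceeds its chord by at most $CK_0^6\sqrt h$.

*A fine bound.* Let $\iota_i$ be the largest value of $|Z(v)-Z(u)|/\sqrt{v-u}$ over the cells $[u,v]$ obtained by halving the $0$-cells of $\mathcal W$ $i$ times. Then $\iota_0\le CK_0^8$. For $\sigma>1/2$ this follows from the coarse bound. For $\sigma=B\le1/2$ it follows from $|Z(B)-Z(0)|\le3B+e_0$.

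The midpoints of these cells have rank at most $i+CK_0$. An increment over a half cell is at most half the increment over the cell, plus the excess over the chord, plus the deviation at the midpoint. Thus

$$\iota_{i+1}\le\iota_i/\sqrt2+CK_0^6(i+1),$$

and $\iota_i\le CK_0^8(i+1)$. Summing over the finer levels bounds the oscillation of $Z$ on a $j$-cell by $CK_0^8j2^{-j/2}$. An interval of length $2^{-j}$ meets boundedly many $j$-cells, so (b) follows.

A $j$-point of $\mathcal W$ has at most $j+CK_0$ ancestors, each of rank at most $j+CK_0$. Each requires a scan of the exceptional list and one call of Lemma 1. This gives (d). □

**PROOF OF LEMMA 3.** Condition on $X(t-H)$ and $X(t+H)$, and put $Y=X(t)/\sqrt H$. We first show that for $r\ge1$,

$$\mathbb P\{Y\ge y\}\le e^{Cr}\,\mathbb P\{Y>y+1\}+e^{-r^2/2},\tag{16}$$

$$\mathbb P\{Y\le y\}\le e^{Cr}\,\mathbb P\{Y<y-1\}+e^{-r^2/2}.\tag{17}$$

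Here $y$ is arbitrary, except that (17) requires $y\ge3r+3$ in the Bessel case.

In the drift case, $Y$ is normal with variance $1/2$. If $y$ is below the mean, then $\mathbb P\{Y>y+1\}\ge c$. Otherwise, discard the tail at distance more than $r$ from the mean. On the rest, a unit shift changes the density by a factor of at most $e^{2r+1}$. This gives (16), and (17) is symmetric.

In the Bessel case, (3) shows that $Y$ is a mixture of variables $\sqrt{G_\alpha}$ with $\alpha\ge\delta_0/2$, so we may fix $\alpha$. The standard gamma bounds

$$\mathbb P\{G_\alpha>\alpha+\sqrt{2\alpha x}+x\}\le e^{-x},\qquad\mathbb P\{G_\alpha<\alpha-\sqrt{2\alpha x}\}\le e^{-x}$$

(Boucheron, Lugosi and Massart, 2013, section 2.4) show that each tail of $Y-\sqrt\alpha$ beyond distance $r$ has probability at most $e^{-r^2/2}$. The density of $Y$ has logarithmic derivative $2(\alpha-v^2)/v-1/v$. Its absolute value is at most $6r+13$ when

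$$v\ge\max(1,\sqrt\alpha/2),\qquad|v-\sqrt\alpha|\le r+2.\tag{18}$$

The shift argument now gives (16) for $y\ge y_0=\max(1,\sqrt\alpha)$. For smaller $y$, use $\mathbb P\{Y>y_0+1\}\ge c$. This holds uniformly over $\alpha\ge\delta_0/2$, by continuity and the central limit theorem.

For (17), if $y\ge\sqrt\alpha+2$, then $\mathbb P\{Y<y-1\}\ge1-e^{-1/2}$. Otherwise $\sqrt\alpha>3r+1$. Then all of $[\sqrt\alpha-r-1,\sqrt\alpha+2]$ satisfies (18), and the shift argument applies again.

We turn to the count. We may assume that $I$ has several cells, of common length $h\in(2^{-j-1},2^{-j}]$. Put $H=\lceil2w^2\rceil h$, so that $w2^{-j/2}\le\sqrt H\le2w2^{-j/2}$. Split the $j$-points into at most $6w^2$ arithmetic progressions of step $2H$, and remove the first and last point of each. It suffices to bound the number $N$ of points in one progression at which $X$ is within $\sqrt H$ of its maximum over that progression.

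For a $k$-element subset $S$ of the progression, let $m_S$ be the largest value at its other points, with $m_S=-\infty$ if there are none. Define

$$A_S=\{X\ge m_S-\sqrt H\text{ on }S\},\qquad B_S=\{X>m_S\text{ on }S\}.$$

The events $B_S$ are disjoint, and $\binom Nk\le\sum_S\mathbb 1_{A_S}$.

Condition on the values at the other points and on all the values $X(t\pm H)$. The $X(t)$, $t\in S$, are then independent. Either one of the $k$ factors in the conditional probability of $A_S$ is at most $2e^{-r^2/2}$, or, by (16), each is at most $2e^{Cr}$ times the corresponding factor for $B_S$. Thus

$$\mathbb P\{A_S\}\le(2e^{Cr})^k\,\mathbb P\{B_S\}+2e^{-r^2/2}.$$

Sum over the at most $2^{3jk}$ sets $S$, with $r=\sqrt{6kj}$. This gives $\mathbb E\binom Nk\le C_ke^{C_k\sqrt j}$ for every $k$, which proves the bound for $N^+$.

For $N^-$, reverse the inequalities and use (17). In the Bessel case, add to $A_S$ the condition $m_S\ge(3r+3)\sqrt H$, where $m_S$ is now a minimum. When $N^->0$, this condition holds as soon as $j\ge6r+6$. The remaining values of $j$ are bounded in terms of $k$, and for them $N^-\le2^{3j}$ suffices. □

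**PROOF OF LEMMA 4.** Let $x,x'$ be the end values. The unconditioned maximum is distributed as

$$m=\tfrac12\left(x+x'+\sqrt{(x-x')^2+2hE}\right).$$

Impose $m\in(y,y+\Delta]$ by drawing $E$ from the corresponding truncated exponential law.

Put $\alpha=m-x$ and $\beta=m-x'$, and let $T$ be the location of the maximum. From the joint density of $(T,m)$ (see Devroye, 2010), the variable $(h-T)/T$ has conditional density proportional to

$$\left(v^{-3/2}+v^{-1/2}\right)\exp\left(-\frac{\alpha^2v+\beta^2/v}{2h}\right),\qquad v>0.$$

This is the known mixture of an inverse Gaussian law and a reciprocal inverse Gaussian law, with weights in the ratio $\alpha:\beta$. Both are generated in constant time (Michael, Schucany and Haas, 1976).

Given $(T,m)$, the path seen downward from its maximum consists of two independent three-dimensional Bessel bridges. They run from $0$ to $\alpha$ in time $T$, and from $0$ to $\beta$ in time $h-T$ (Asmussen, Glynn and Pitman, 1995). A three-dimensional Bessel bridge from $0$ to $r$ in unit time stays below $q>r$ with probability

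$$1+\sum_{k\ge1}e^{-2k^2q^2}\left(2\cosh(2kqr)-\frac{4kq}r\sinh(2kqr)\right)$$

(see Devroye, 2010, on the maximum of a meander). Accept $(T,m)$ with the product of the two probabilities that correspond to the floor $y-2\Delta$.

After scaling, both have $q-r\ge\Delta/\sqrt h\ge2$. The absolute value of the $k$-th term is therefore at most

$$(2+8k^2q^2)e^{-2kq(kq-r)}\le10k^2q^2e^{-4k^2q}\le40k^2e^{-8k^2}.$$

Each of the two probabilities thus exceeds $0.98$. By the series method (Devroye, 1986), each can be compared with a uniform random variable using a bounded expected number of terms. □
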